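# A short proof of the exact penalty theorem for optimization with nonnegative orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Meng, Wen and Chen proved that optimization with nonnegative orthogonality constraints admits a family of penalty models which, after rounding and postprocessing, are exact above an explicit threshold. We give a short, self-contained proof of this theorem for all of their model parameters, with a threshold that is never larger. The main step is a logarithmic error bound, obtained by examining only the column that loses the most in the rounding. It requires no case analysis and covers all exponents of the residual at once. We also give a short proof that the limit points of their penalty algorithm are weakly stationary.

**Key words.** exact penalty, nonnegative orthogonality constraint, error bound, rounding, weak stationarity

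## 1. Introduction

Let $1\le k\le n$ and let $f:\mathbb R^{n\times k}\to\mathbb R$ be continuously differentiable. This paper concerns the problem

$$
\min_{X\in\mathcal S_+^{n,k}} f(X),\qquad \mathcal S_+^{n,k}:=\{X\in\mathbb R^{n\times k}: X^\top X=I_k,\ X\ge 0\}. \tag{1.1}
$$

The feasible matrices are those whose columns are nonnegative unit vectors with disjoint supports. Dropping the disjointness leaves the simpler set $\mathcal{OB}_+^{n,k}$ of nonnegative matrices with unit columns.

Fix a matrix $V$ with $k$ rows such that $\|V\|_F=1$ and all entries of $VV^\top$ are positive. Jiang, Meng, Wen and Chen [4] replace (1.1) by

$$
\min_{X\in\mathcal{OB}_+^{n,k}} f(X)+\sigma\big(\zeta_q(X)+\epsilon\big)^p,\qquad \zeta_q(X):=\|XV\|_F^q-1, \tag{1.2}
$$

where $\sigma,p,q>0$ and $\epsilon\ge0$. Their main result [4, Theorem 3.1] says that, for $\sigma$ above an explicit threshold, rounding a global minimizer of (1.2) reveals the support of a global minimizer of (1.1).

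### 1.1. Applications

Choosing disjoint supports amounts to clustering the rows. For this reason (1.1) occurs in orthogonal nonnegative matrix factorization [3], nonnegative principal component analysis and spectral clustering. These models are surveyed in [4, section 1.1].

### 1.2. Related works

The proof in [4] starts from a bound on the rounding error in terms of $\sqrt{\zeta_q}$. For $q=2$ it distinguishes large and small residuals, and for small residuals it shows by contradiction that no column is emptied. Three further cases extend the bound to all $q$. The theorem is then derived from a general penalty model, through an auxiliary scalar maximization problem that is estimated in three more cases.

Later work has developed this approach in several directions. Chen, He and Zhang [1] obtained error bounds with tight exponents on all of $\mathbb R^{n\times k}$, also using columnwise estimates for the rounding. Liu et al. [5] kept several key steps of [1, 4] but changed the row residual, and obtained bounds for nonnegative matrices with columns in the unit ball. Qian, Pan and Xiao [6] penalized nonnegativity instead of orthogonality, and Wang, Liu and Chen [7] designed a feasible method that moves between supports. For a related penalty in matrix factorization, Wang et al. [8] studied limits of stationary points through complementary slackness. We know of no shorter proof of the theorem of [4] in this literature.

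### 1.3. Our contribution

We prove the theorem of [4] from the single estimate

$$
\|X^{\mathsf R}-X\|_F^2\le \frac{4k}{\omega}\log\|XV\|_F,\qquad X\in\mathcal{OB}_+^{n,k}, \tag{1.3}
$$

where $X^{\mathsf R}$ is the rounding of $X$ and $\omega$ is the least entry of $VV^\top$. Three things make the proof shorter.

- Both sides of (1.3) are compared with one number, the smallest column norm left by the rounding. An emptied column is just the value $0$ of this number, so it need not be excluded.
- The inequality $q\log s\le s^q-1$ turns (1.3) into an error bound for every $q>0$. Its constant has one formula and never exceeds the piecewise constant of [4].
- The threshold is read off from one inequality. Neither the general model nor the auxiliary maximization problem is needed.

The statements, the rounding procedure and the plan of deriving exactness from an error bound are due to [4]. So are the identity (2.1) and the elementary estimate of deleted entries in (3.6). Comparing a penalized minimizer with a nearby feasible point is classical; see [2, Proposition 2.4.3]. Everything we use is proved below.

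We also shorten the proof of the convergence theorem [4, Theorem 4.1]. The hardest part of the original argument estimates a radial term of the gradient by examining the rows that vanish in the limit. We show that this term can be left unestimated, because tangency forces its limit to be zero.

### 1.4. Organization

Section 2 records the assumption and the reformulation. Section 3 states and proves the exact penalty theorem. Section 4, which is independent of section 3, treats the algorithm. Section 5 concludes.

### 1.5. Notations

The columns of a matrix $X$ are $x_1,\dots,x_k$, and likewise for other letters. We write $\operatorname{supp}(X)$ for the set of positions of its nonzero entries and, for $X\ge0$, $\operatorname{sgn}(X)$ for the $0$–$1$ matrix with that support. The matrix $I_{n,k}$ consists of the first $k$ columns of $I_n$. Minima of matrices are entrywise. We put $W:=VV^\top$ and $\omega:=\min_{j,l}W_{jl}$. Since $\operatorname{tr}W=1$, we have $0<\omega\le1$. Results of [4] are numbered as in its arXiv version.

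## 2. Reformulation of problem (1.1)

Let $f^*$ and $\mathcal X^*$ denote the optimal value and the solution set of (1.1), and put $\operatorname{sgn}(\mathcal X^*):=\{\operatorname{sgn}(X):X\in\mathcal X^*\}$. The hypothesis of [4] is a gap between optimal and nonoptimal supports.

**Assumption 2.1.** Some $X\in\mathcal S_+^{n,k}$ has $\operatorname{sgn}(X)\notin\operatorname{sgn}(\mathcal X^*)$, and

$$
\chi_f:=\inf\{f(X)-f^*: X\in\mathcal S_+^{n,k},\ \operatorname{sgn}(X)\notin\operatorname{sgn}(\mathcal X^*)\}>0 .
$$

For $X\in\mathcal{OB}_+^{n,k}$, the diagonal of $X^\top X$ consists of ones, so

$$
\|XV\|_F^2=\langle W,X^\top X\rangle=1+\sum_{(j,l):\,j\ne l}W_{jl}\,x_j^\top x_l . \tag{2.1}
$$

Every summand is nonnegative and every weight is positive. Hence $\zeta_q\ge0$ on $\mathcal{OB}_+^{n,k}$, with equality exactly on $\mathcal S_+^{n,k}$. Problem (1.1) is therefore the minimization of $f$ over $\mathcal{OB}_+^{n,k}$ subject to $\zeta_q(X)=0$.

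## 3. An exact penalty approach

The rounding of [4] is the following.

**Procedure 3.1.** Given $X\in\mathcal{OB}_+^{n,k}$, keep the first largest entry of each row and replace the other entries by zero. Call the result $Y$. If $Y$ has no zero column, normalize its columns to obtain $X^{\mathsf R}$. Otherwise set $X^{\mathsf R}=I_{n,k}$.

The columns of $Y$ have disjoint supports, so $X^{\mathsf R}\in\mathcal S_+^{n,k}$. The postprocessing step computes a global minimizer $X^\diamond$ of

$$
\min\{f(Z): Z\in\mathcal{OB}_+^{n,k},\ \operatorname{supp}(Z)\subseteq\operatorname{supp}(X^{\mathsf R})\}. \tag{3.1}
$$

Let $L_f$ be a Lipschitz constant of $f$ on $\mathcal{OB}_+^{n,k}$ for the Frobenius norm. Under Assumption 2.1 it is positive, and we put $\kappa_f:=\chi_f/L_f$. Fix any number $\varrho$ with

$$
\varrho^2\ge \frac{4k}{q\omega}, \tag{3.2}
$$

and define

$$
\nu:=\begin{cases}
(\sqrt{2k})^{1-2p} & \text{if } \epsilon=0,\ 0<p\le 1/2,\\[2pt]
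\kappa_f^{\,1-2p} & \text{if } \epsilon=0,\ p>1/2,\\[2pt]
\dfrac{\sqrt{2k}}{\kappa_f^{2p}-(\varrho\sqrt\epsilon)^{2p}} & \text{if } 0<\epsilon<\kappa_f^2/\varrho^2,\ p>0.
\end{cases}
$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $p,q>0$ and $0\le\epsilon<\kappa_f^2/\varrho^2$, and suppose that*

$$
\sigma>\varrho^{2p}L_f\,\nu . \tag{3.3}
$$

*Then every global minimizer $X$ of (1.2) has the following properties:*

*(i) $\operatorname{sgn}(X^{\mathsf R})\in\operatorname{sgn}(\mathcal X^*)$;*

*(ii) $X^\diamond$ is a global minimizer of (1.1).*

Theorem 3.1 of [4] is the special case $\varrho^2=2k\tilde\varrho_q/\omega$, where $\tilde\varrho_q$ equals

$$
1\quad(q\ge2),\qquad \frac{\sqrt k+1}{q}\quad(1\le q<2),\qquad \frac{2\sqrt k(\sqrt k+1)}{q(q+1)}\quad(0<q\le1).
$$

Each of these is at least $2/q$, so (3.2) holds for that choice.

### 3.1. Error bound for $\mathcal S_+^{n,k}$

**Lemma 3.2.** *For all $X\in\mathcal{OB}_+^{n,k}$ and $q>0$, we have $\|X^{\mathsf R}-X\|_F^2\le 2k$ and*

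$$
\|X^{\mathsf R}-X\|_F^2\le\frac{4k}{\omega}\log\|XV\|_F\le\frac{4k}{q\omega}\,\zeta_q(X). \tag{3.4}
$$

*Proof.* Let $y_j$ be a shortest column of $Y$, and put $a:=\|y_j\|\in[0,1]$. Every $l$ satisfies $x_l^\top x_l^{\mathsf R}\ge a$: the left side equals $\|y_l\|$ if $a>0$, and it is always nonnegative. Therefore

$$
\|X^{\mathsf R}-X\|_F^2=2\sum_{l=1}^k\big(1-x_l^\top x_l^{\mathsf R}\big)\le 2k(1-a)\le 2k. \tag{3.5}
$$

An entry $X_{ij}$ deleted from column $j$ is at most the entry kept in its row, so $X_{ij}^2\le X_{ij}\sum_{l\ne j}X_{il}$. Summing over the deleted entries gives

$$
1-a\le 1-a^2=\|x_j-y_j\|^2\le\sum_{l\ne j}x_j^\top x_l . \tag{3.6}
$$

Each product on the right occurs twice in (2.1), with weight at least $\omega$. With $u:=\omega(1-a)\in[0,1]$, it follows that

$$
\|XV\|_F^2\ge 1+2u\ge\exp(u), \tag{3.7}
$$

where the last step holds because $\exp$ is convex and $\exp(1)<3$. Thus $1-a\le(2/\omega)\log\|XV\|_F$, and (3.5) gives the first inequality in (3.4). The second is $q\log s\le s^q-1$ with $s=\|XV\|_F$. ∎

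### 3.2. Proof of Theorem 3.1

Put $d:=\|X^{\mathsf R}-X\|_F$. The objective of (1.2) equals $f^*+\sigma\epsilon^p$ on $\mathcal X^*$, so its value at $X$ is no larger. Since $f(X)\ge f(X^{\mathsf R})-L_fd$, this gives

$$
\big[f(X^{\mathsf R})-f^*\big]+\sigma\big[(\zeta_q(X)+\epsilon)^p-\epsilon^p\big]\le L_f\,d . \tag{3.8}
$$

Both brackets are nonnegative.

Suppose that (i) fails. Then the first bracket is at least $\chi_f$, so (3.8) and Lemma 3.2 give $\kappa_f\le d\le\sqrt{2k}$. By (3.2) and (3.4), the second bracket is at least $(d/\varrho)^{2p}-\epsilon^p$, which is positive because $d\ge\kappa_f>\varrho\sqrt\epsilon$. Hence (3.8) yields

$$
\sigma\le\varrho^{2p}L_f\,\frac{d}{d^{2p}-(\varrho\sqrt\epsilon)^{2p}}. \tag{3.9}
$$

For $d\in[\kappa_f,\sqrt{2k}]$ the fraction is at most $\nu$. Indeed, for $\epsilon=0$ it is the monotone function $d^{1-2p}$, and for $\epsilon>0$ we bound its numerator and denominator separately. This contradicts (3.3) and proves (i).

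By (i), some point of $\mathcal X^*$ is feasible for (3.1). Every feasible point of (3.1) has columns with disjoint supports, and so lies in $\mathcal S_+^{n,k}$. Thus $X^\diamond\in\mathcal S_+^{n,k}$ and $f(X^\diamond)=f^*$, which is (ii). ∎

The proof of the main theorem is now complete. The same inequality (3.8) gives a little more.

**Remark 3.3.** (a) Let $\epsilon=0$ and $p\le1/2$. Then (3.9) contradicts (3.3) for every $d\in(0,\sqrt{2k}]$. Hence $X=X^{\mathsf R}$, and (3.8) shows that $X\in\mathcal X^*$. In this range neither Assumption 2.1 nor the postprocessing is needed.

(b) Let $p=1$ and let $\epsilon\ge0$ be arbitrary. If (i) fails, keeping both brackets in (3.8) gives $\chi_f+\sigma d^2/\varrho^2\le L_fd$. The discriminant then forces $\sigma\le\varrho^2L_f/(4\kappa_f)$. So one quarter of the threshold that (3.3) gives for $\epsilon=0$ already suffices.

### 3.3. A general exact penalty model

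The general model of [4, Lemma 3.3 and Theorem 3.4] is covered in the same way. Let $Q_0\ge0$, and let $\Psi$ be strictly increasing on $[Q_0,\infty)$. Let $Q$ satisfy $Q\ge\max\{Q_0,\varrho\sqrt{\zeta_q}\}$ on $\mathcal{OB}_+^{n,k}$ and $Q=Q_0$ on $\mathcal S_+^{n,k}$. Define

$$
\Upsilon:=\sup\big\{z\ge Q_0:\ \sigma[\Psi(z)-\Psi(Q_0)]\le L_f\min\{z,\sqrt{2k}\}\big\}.
$$

**Corollary 3.4.** *Let Assumption 2.1 hold, and let $X$ minimize $f+\sigma\Psi(Q)$ over $\mathcal{OB}_+^{n,k}$. Then $f^*\le f(X^{\mathsf R})\le f^*+L_f\Upsilon$. If $\Upsilon<\kappa_f$, then (i) and (ii) of Theorem 3.1 hold.*

*Proof.* The comparison that gave (3.8), together with Lemma 3.2, now gives

$$
\big[f(X^{\mathsf R})-f^*\big]+\sigma\big[\Psi(Q(X))-\Psi(Q_0)\big]\le L_f\min\{Q(X),\sqrt{2k}\}.
$$

Both brackets are nonnegative. Dropping the first shows $Q(X)\le\Upsilon$, and dropping the second then shows $f(X^{\mathsf R})-f^*\le L_f\Upsilon$. If $L_f\Upsilon<\chi_f$, this implies (i), and (ii) follows as before. ∎

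## 4. Convergence of the practical penalty algorithm

Write $\operatorname{grad}f(X)$ for the matrix whose $j$th column is the projection of the $j$th column of $\nabla f(X)$ onto $x_j^\perp$. Following [4], a point $X\in\mathcal S_+^{n,k}$ is *weakly stationary* if $\operatorname{grad}f(X)$ vanishes on $\operatorname{supp}(X)$. It is *stationary* if, in addition, $\nabla f(X)$ is nonnegative on every zero row of $X$.

The algorithm of [4] solves (1.2) approximately, with parameters $\sigma_t=\gamma_2^t\sigma_0$ and $\epsilon_t=\gamma_1^t\epsilon_0$ and tolerance $\tau_t=\eta^t\tau_0$. Here $\sigma_0>0$, $\tau_0\in[0,1)$, $\gamma_2>1$ and $0<\eta<\gamma_2^{-1}\gamma_1^{1-p}$. For $p\ge1$ it takes $\epsilon_0=0$ and $\gamma_1=1$. For $p<1$ it takes $\epsilon_0>0$ and $0<\gamma_1<\gamma_2^{-1/p}$.

Let $P_t$ be the $t$th penalized objective and put $G^t:=\operatorname{grad}P_t(X^t)$. When the algorithm runs without termination, its iterates $X^t\in\mathcal{OB}_+^{n,k}$ satisfy

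$$
\|\min(X^t,G^t)\|_F\le\tau_t,\qquad P_t(X^t)\le P_t(X^{\rm feas}) \tag{4.1}
$$

for a fixed $X^{\rm feas}\in\mathcal S_+^{n,k}$. Nothing else about the iterates will be used. The next statement combines Theorems 4.1 and 4.2 of [4].

**Theorem 4.1.** *Let (4.1) hold, and let $X^t\to\bar X$ along a subsequence. Then $\bar X$ is weakly stationary. It is stationary if, along that subsequence,*

$$
\sigma_t\big(\zeta_q(X^t)+\epsilon_t\big)^{p-1}X^t_{il}\to0\quad\text{for all $l$ and all zero rows $i$ of }\bar X. \tag{4.2}
$$

*Proof.* All limits are taken along the subsequence. The second condition in (4.1) gives

$$
\zeta_q(X^t)^p\le\epsilon_t^p+\big(f(X^{\rm feas})-f(X^t)\big)/\sigma_t\to0,
$$

so $\bar X\in\mathcal S_+^{n,k}$.

The Euclidean gradient of the penalty term at $X^t$ is $\lambda_tX^tW$, where

$$
\lambda_t:=pq\,\sigma_t\big(\zeta_q(X^t)+\epsilon_t\big)^{p-1}\|X^tV\|_F^{q-2}\ge0 .
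$$

The projection removes the contribution of the diagonal of $W$. Hence, with $b^t_j:=\sum_{l\ne j}W_{lj}x^t_l\ge0$ and $\mu^t_j:=(x^t_j)^\top b^t_j\ge0$,

$$
G^t_{ij}=[\operatorname{grad}f(X^t)]_{ij}+\lambda_t\big(B^t_{ij}-\mu_j^tX^t_{ij}\big). \tag{4.3}
$$

Feasibility of $\bar X$ gives $\mu_j^t\to0$. Moreover, $\lambda_t=O(\sigma_t)$ for $p\ge1$ and $\lambda_t=O(\sigma_t\epsilon_t^{p-1})$ for $p<1$. Thus $\lambda_t\tau_t=O\big((\eta\gamma_2\gamma_1^{p-1})^t\big)\to0$.

We claim that

$$
\lambda_tX^t_{il}\to0\qquad\text{whenever }\bar X_{ij}>0\text{ and }l\ne j. \tag{4.4}
$$

Indeed, $B^t_{il}-\mu^t_lX^t_{il}\to W_{jl}\bar X_{ij}>0$. By (4.3), there is a constant $C>0$ such that, for large $t$, the inequality $\lambda_t>C$ implies $G^t_{il}>\tau_t$. By (4.1), this in turn implies $X^t_{il}\le\tau_t$. So for all large $t$,

$$
0\le\lambda_tX^t_{il}\le CX^t_{il}+\lambda_t\tau_t .
$$

The right side tends to zero because $\bar X_{il}=0$, which proves (4.4).

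Fix a column $j$ and let $i$ satisfy $\bar X_{ij}>0$. Then $G^t_{ij}\to0$ by (4.1), and $\lambda_tB^t_{ij}\to0$ by (4.4). So (4.3) shows that $\lambda_t\mu^t_j$ has a finite limit $c_j$, and that

$$
[\operatorname{grad}f(\bar X)]_{ij}=c_j\bar X_{ij}\qquad\text{for all $i$ with }\bar X_{ij}>0 .
$$

Multiply by $\bar X_{ij}$ and sum over $i$. The $j$th column of $\operatorname{grad}f(\bar X)$ is orthogonal to $\bar x_j$, so $0=c_j\|\bar x_j\|^2=c_j$. Hence $\bar X$ is weakly stationary.

Finally, let $i$ be a zero row of $\bar X$. Condition (4.2) gives $\lambda_tB^t_{ij}\to0$ for every $j$, while (4.1) and (4.3) give

$$
-\tau_t\le G^t_{ij}\le[\operatorname{grad}f(X^t)]_{ij}+\lambda_tB^t_{ij}.
$$

In the limit, $0\le[\operatorname{grad}f(\bar X)]_{ij}=[\nabla f(\bar X)]_{ij}$. ∎

The observation that a large $\lambda_t$ pushes competing entries below the tolerance comes from Case I of the proof in [4]. That proof goes on to bound $\lambda_t\mu_j^t$ directly, and treats bounded $\lambda_t$ separately. The claim (4.4) and the orthogonality argument replace both steps.

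## 5. Concluding remarks

The exact penalty theorem of Jiang, Meng, Wen and Chen follows from the logarithmic bound (3.4) and the comparison (3.8). This argument covers their whole range of parameters and uses only the Lipschitz continuity of $f$. The logarithmic bound also explains why the exponent $q$ needs no separate treatment: $\log\|XV\|_F$ is the infimum of $\zeta_q(X)/q$ over $q>0$.
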